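# Disentanglement by Information Bottlenecks: A Complete Rule for Nested Encoders, and None in General

Claude

*Autonomous unpublished manuscript*

## Abstract

Speech can be split into content, timbre, pitch and rhythm by giving several encoders different views of it, narrowing their codes, and training for reconstruction. This recipe has been proposed as a general approach to disentanglement, but which designs must succeed? We first solve the problem for nested encoders, the class that contains SpeechSplit. The only obstruction is a one-time pad, it can be found in polynomial time, and in its absence entanglement is at most a constant times the loss. We then prove that the general problem is undecidable, with a wide gap. No algorithm distinguishes designs that satisfy this linear bound for every source from designs with a zero-loss linear solution in which every code is independent of its intended component. Both conclusions have counterparts for bottlenecks on physical dimension. There is also a design whose optima on fair bits are all disentangled, although one bit of loss over an arbitrarily long utterance permits complete entanglement.

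## 1 Introduction

An utterance carries words, a voice, a melody and a timing. Editing one of these separately requires a representation that stores each in its own code, and annotations for most of them are scarce.

SpeechSplit (Qian et al., 2020) learns such codes through its architecture. Three encoders receive differently corrupted signals, and each is just wide enough for one component. Its authors argue that a narrow encoder keeps only what no other channel supplies. They propose this as a general design principle, and name bottleneck design guided by information theory as a next step.

That program needs a way to tell whether a design works. Given what each encoder sees and what each decoder must reconstruct, is every optimum disentangled? Is every near-optimum nearly so?

This paper gives two answers.

* If the views are nested, a short combinatorial test settles both questions (Theorem 1). SpeechSplit fails the test, and the test shows which decoders would repair it.
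* If the views may form cycles, no algorithm settles either question (Theorem 2). The failing designs have exact linear counterexamples, and the successful ones resist all nonlinear, approximate solutions. Restricting to linear networks or allowing vanishing error therefore does not restore decidability.

## 2 Related Work

**Bottlenecks in Speech** AutoVC (Qian et al., 2019) uses one bottleneck to remove timbre, and SpeechSplit extends it to rhythm and pitch. Recent experiments find that a bottleneck alone disentangles little (Torres et al., 2026), and that cross-reconstruction can hide leakage (Grundhuber and Habets, 2026). These studies concern particular systems.

**Identifiability** Independence alone does not identify latent factors (Hyvärinen and Pajunen, 1999; Locatello et al., 2019), and the pad below is a discrete instance of that ambiguity. Weak supervision and multiple views give sufficient conditions (Shu et al., 2020; Eastwood et al., 2023; Yao et al., 2024), some organized as rules of inference. Our question is whether such rules can be complete for bottleneck designs.

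**Undecidability in Information Theory** The closest results are the undecidability of network coding and conditional independence implication (Li, 2023), of entropic matroid representability (Kühne and Yashfe, 2022), and of membership in the closed entropy cone (Yashfe, 2025). Our geometric step uses the encoding of semigroups in projective frames (Lipshitz, 1974) and the three-line argument of Ingleton and Main (1975). Carrying such geometry over to limits of entropy functions is the approach of Yashfe (2025).

The network coding problem asks whether a solution exists. In our problem the disentangled solution always exists, and the issue is uniqueness, including against solutions that entangle a tiny part of each component. The new ingredients are a cyclic gadget that enforces independence at every scale, and a branching simulation of Turing machines that separates exact linear solutions from all approximate ones.

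## 3 Background: Information as Rank

**Polymatroids** A polymatroid is a monotone submodular function $h$ on finite sets, with $h(\emptyset)=0$. Its values are called ranks. Joint entropy is an example. Write $x\vee y$ for union and $h(x\mid y)=h(x\vee y)-h(y)$. We say $x$ is *below* $y$, written $x\preceq y$, if $h(x\mid y)=0$. We write $x\equiv y$ if each is below the other.

Sets are *independent* if the rank of their union is the sum of their ranks. Sets below independent sets are independent.

**Two Rules** We will repeatedly use the following.

* *Dropping.* If $x\preceq y\vee z$ and $z$ is independent of $x\vee y$, then $x\preceq y$. Indeed, $h(x\vee y)+h(z)=h(y\vee z)\le h(y)+h(z)$.
* *Exchange.* If $x\preceq y\vee z$, $x$ is independent of $y$, and $h(z)\le h(x)$, then $z\preceq x\vee y$. Indeed, $h(x\vee y\vee z)=h(y\vee z)\le h(y)+h(x)=h(x\vee y)$.

**Limits** A polymatroid is *almost entropic* if it is a limit of positive multiples of entropy functions of finite random variables. These polymatroids form a closed convex cone (Zhang and Yeung, 1997). Conditional entropies are averages of entropies, so conditioning preserves the property.

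## 4 Bottleneck Architectures

Entropies are in bits, and $X_I=(X_i)_{i\in I}$. Random variables have finite ranges, except in Section 5.3.

### 4.1 Problem Formulation

Speech is a one-to-one function of components $X=(X_1,\dots,X_n)$. Such functions preserve entropies, so we identify a signal with the components it contains. An *architecture* consists of two lists.

* **Encoders.** Encoder $j$ produces a code $Z_j$ intended for $X_j$. Its *view* $\mathcal V_j\ni j$ lists the components it receives intact. The others are absent or contaminated.
* **Tasks.** In a task $(I,J,G)$, a decoder receives the codes $Z_I$ and side inputs $X_J$, and reconstructs $X_G$. We require $G\subseteq I\setminus J$. One task must be the reconstruction of $X$ from all the codes, with no side input.

The *loss* and the *entanglement* are

$$
\mathcal L=\sum_j\big(H(Z_j)-H(X_j)\big)_+ +\sum_{(I,J,G)}H(X_G\mid Z_I,X_J),
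$$

$$
\mathcal E=\sum_j\big[H(Z_j\mid X_j)+H(X_j\mid Z_j)\big].
$$

Thus $\mathcal L=0$ means that every bottleneck is respected and every task can be solved exactly. The codes $Z_j=X_j$ always achieve this. The condition $\mathcal E=0$ says that each code is a one-to-one function of its component, which is the goal set by Qian et al. (2020).

*Assumption 1:* The components are independent.

*Assumption 2:* There is a constant $\kappa\ge0$ such that the codes satisfy $H(Z_j\mid X_{\mathcal V_j})\le\kappa\,H(Z_j\mid X)$.

Assumption 2 says that an encoder cannot pass contaminated information without passing some noise. It is automatic for a function of the view. It also holds when the other components have i.i.d. frames and reach the encoder through a framewise channel that can confuse any two values. Then $\kappa=1/(1-\eta)$ works at every length, where $\eta<1$ is the strong data processing constant of one frame (Anantharam et al., 2013).

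An architecture **forces** disentanglement if, for every $T$ and components uniform on $\{0,1\}^T$, $\mathcal L=0$ implies $\mathcal E=0$. It **robustly forces** disentanglement if some constant $c$, depending only on the architecture, gives

$$
\mathcal E\le c(1+\kappa)\,\mathcal L \tag{1}
$$

for all component distributions and all codes. The second property implies the first.

### 4.2 SpeechSplit and Its Limitations

Order the components as timbre $V$, pitch $F$, content $C$ and rhythm $R$. Regard the speaker label as the timbre code, and resampling as a contamination of rhythm. The views of SpeechSplit are then

$$
\{V\},\qquad\{F\},\qquad\{V,F,C\},\qquad\{V,F,C,R\}.
$$

Take fair bits, let the pitch contour be $(F,R)$, and let resampling flip $R$ with probability $1/4$. The codes

$$
Z_f=F,\qquad Z_c=C,\qquad Z_r=R\oplus C
$$

have the prescribed entropies and allow perfect reconstruction, but $Z_r$ is independent of $R$. So Theorem 1 of Qian et al. (2020) does not hold as stated. Its proof applies a lemma about functions of $R$ to a code that may depend on the whole utterance.

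### 4.3 The Rule for Nested Encoders

Call an architecture *nested* if, after renumbering, $\mathcal V_j\subseteq\{1,\dots,j\}$ for every $j$.

A *pad* consists of a key $k$ and a nonempty set $D\subseteq\{j\ne k:k\in\mathcal V_j\}$ such that every task with $G\cap D\neq\emptyset$ satisfies

$$
k\in I\cup J\quad\text{or}\quad D\cap I\cap J\ne\emptyset. \tag{2}
$$

Given a pad, put $Z_j=X_j\oplus X_k$ for $j\in D$ and $Z_j=X_j$ otherwise. By (2), every decoder that needs the key can recover it. Hence $\mathcal L=0<\mathcal E$ on fair bits.

**Theorem 1.** *For a nested architecture, the following are equivalent: it forces disentanglement; it robustly forces disentanglement; it has no pad. They can be tested in polynomial time.*

The proof is in Appendix A. Without side inputs, the rule reads: *whenever encoder $j$ sees another component $k$ intact, some decoder must reconstruct $X_j$ without $Z_k$.*

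For SpeechSplit, three extra decoders suffice. Each omits one of timbre, pitch and content from both its input and its target. This repair requires access to the corresponding target signals.

### 4.4 Why Is There No General Rule?

With nested views, any entangled solution reveals a pad. With cyclic views, encoders can also trade space: one stores its neighbor's component, which frees the neighbor to store something else. The tasks can make this trade possible only if a system of matrix equations has a solution, and such equations can simulate a computer.

**Theorem 2.** *From a Turing machine $M$ one can compute an architecture $\mathcal A(M)$ with the following properties, according to the behavior of $M$ on the blank tape.*

*(a) If $M$ rejects, then $\mathcal A(M)$ robustly forces disentanglement.*

*(b) If $M$ accepts, then for some $T\ge1$ and components uniform on $\mathbb F_2^T$, there are linear $T$-bit codes with $\mathcal L=0$ such that every $Z_j$ is independent of $X_j$.*

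*(c) If $M$ runs forever, the conclusion of (b) holds for infinitely many $T$, with $\mathcal L=1$ in place of $\mathcal L=0$.*

*Consequently, no algorithm that halts on every architecture separates those satisfying the conclusion of (a) from those satisfying the conclusion of (b).*

The proof is in Appendix B.

## 5 Consequences

### 5.1 Can Correct Designs Be Certified?

**Corollary 1.** *Forcing disentanglement is $\Pi^0_1$-complete, that is, equivalent to the non-halting problem. Hence no sound, effectively axiomatized proof system certifies all architectures that force it. Moreover, some architecture forces disentanglement and also satisfies the conclusion of Theorem 2(c).*

*Proof.* Zero-loss codes are functions of their views, by Lemma 1.1 below. For each $T$ there are finitely many such functions up to relabeling. Their entropies are rational multiples of logarithms of rationals, so they can be compared exactly. Thus entangled optima can be found by exhaustive search, and forcing is in $\Pi^0_1$.

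Given a machine $M_0$, Kleene's recursion theorem effectively supplies a machine $M$ that alternates between two jobs. It simulates $M_0$ and accepts if $M_0$ halts. It also searches for an entangled optimum of $\mathcal A(M)$ and rejects if it finds one.

By (a), $M$ cannot reject. If $M_0$ halts, then $M$ accepts, and $\mathcal A(M)$ does not force disentanglement by (b). Otherwise the search never succeeds, so $\mathcal A(M)$ forces disentanglement. In that case $M$ runs forever and (c) applies. ∎

### 5.2 Beyond Fair Bits

**Corollary 2.** *Suppose an architecture has a pad, or is $\mathcal A(M)$ with $M$ accepting. Let the components be $T$ frames of any independent, finite-alphabet, stationary ergodic processes with positive entropy rates. Then there are codes with $\mathcal L=o(T)$ and $\mathcal E=\Omega(T)$.*

*Proof.* The Shannon–McMillan theorem and Fano's inequality give functions $\tilde X_j$ of $X_j$, of length $H(X_j)+o(T)$ bits, with $H(X_j\mid\tilde X_j)=o(T)$. Apply the entangled linear solution to $\Omega(T)$ disjoint blocks of these strings, and pass the remaining bits unchanged. Every decoder recovers $\tilde X_G$, so $\mathcal L=o(T)$.

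The entropy of $\tilde X$ is within $o(T)$ of its length. Hence each linear image of $\tilde X$ has entropy within $o(T)$ of its rank. So $\mathcal E$ is within $o(T)$ of its value for fair bits, which is $\Omega(T)$. ∎

In particular, no such source makes SpeechSplit robust on long utterances.

### 5.3 Bottlenecks on Physical Dimension

Let each $X_j$ range freely over an open convex subset of $\mathbb R^{d_j}$. A *smooth solution* consists of $C^1$ codes $Z_j(X_{\mathcal V_j})\in\mathbb R^{d_j}$ and $C^1$ decoders that solve every task exactly.

**Corollary 3.** *A nested architecture has only disentangled smooth solutions, in all dimensions, exactly when it has no pad. For general architectures this property is undecidable, even if only linear solutions are considered.*

*Proof.* At any point, the ranks of the Jacobians of subfamilies of $(X,Z)$ form a polymatroid. It is almost entropic: apply the Jacobians to a uniform point of a cube and round to precision $1/m$. A subfamily of rank $r$ then has entropy $r\log m+O(1)$.

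By the chain rule, this polymatroid satisfies $\mathcal L^+=0$, in the notation of Appendix A. Lemma 1.3 gives $\mathcal E=0$ for nested architectures without pads, and (5) gives it for rejecting machines. Thus $\partial Z_j/\partial X_k=0$ everywhere for $k\ne j$. Each code is therefore a function of its component, and it is one-to-one by reconstruction.

Conversely, pads and the accepting construction of Lemma 2.4 give entangled linear solutions over $\mathbb R$. ∎

## 6 Conclusion

Three lessons follow. First, a narrow encoder can hide its component behind information supplied elsewhere. Second, for nested designs this is the only failure, and excluding it gives a bound that holds at every length. Third, for general designs there is no complete effective method of verification, and a guarantee about exact optima can be destroyed by one bit of loss.

These results concern what an objective permits, and leave aside which solution training finds. The undecidable instances use side inputs. The case of cyclic views without side inputs remains open.

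## References

* Anantharam, V., Gohari, A., Kamath, S., and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv preprint.
* Eastwood, C., et al. (2023). Self-supervised disentanglement by leveraging structure in data augmentations. arXiv:2311.08815.
* Grundhuber, P. and Habets, E. (2026). Beyond cross-reconstruction: Probing-based disentanglement evaluation for acoustic teleportation codecs. arXiv:2606.31365.
* Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*.
* Ingleton, A. and Main, R. (1975). Non-algebraic matroids exist. *Bull. London Math. Soc.*
* Kaced, T. (2013). Equivalence of two proof techniques for non-Shannon-type inequalities. *ISIT*.
* Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv preprint.
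* Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*.
* Lipshitz, L. (1974). The undecidability of the word problems for projective geometries and modular lattices. *Trans. Amer. Math. Soc.*
* Locatello, F., et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*.
* Makarychev, K., Makarychev, Y., Romashchenko, A., and Vereshchagin, N. (2002). A new class of non-Shannon-type inequalities for entropies. *Commun. Inf. Syst.*
* Post, E. (1947). Recursive unsolvability of a problem of Thue. *J. Symbolic Logic*.
* Qian, K., et al. (2019). AutoVC: Zero-shot voice style transfer with only autoencoder loss. *ICML*.
* Qian, K., Zhang, Y., Chang, S., Cox, D., and Hasegawa-Johnson, M. (2020). Unsupervised speech decomposition via triple information bottleneck. *ICML*.
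* Shu, R., et al. (2020). Weakly supervised disentanglement with guarantees. *ICLR*.
* Torres, D., Roebel, A., and Obin, N. (2026). A comprehensive study of content representations for speech synthesis. arXiv:2609.30975.
* Yao, D., et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.
* Yashfe, G. (2025). On the recognition problem for limits of entropy polymatroids. arXiv preprint.
* Zhang, Z. and Yeung, R. (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inf. Theory*.

## Appendix A. Proof of Theorem 1

We use three lemmas. Let $\mathcal K$ be the polyhedral cone of polymatroids on the symbols $X_j,Z_j$ in which the $X_j$ are independent. The formulas for $\mathcal L$ and $\mathcal E$ make sense on $\mathcal K$. Put

$$
\mathcal L^+=\mathcal L+\sum_jh(Z_j\mid X_{\mathcal V_j}).
$$

**Lemma 1.1.** *Under Assumptions 1 and 2, $\mathcal L^+\le(1+n\kappa)\mathcal L$.*

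*Proof.* Independence and the full reconstruction task give

$$
H(Z_j\mid X)\le H(Z\mid X)=H(Z)-H(X)+H(X\mid Z)\le\mathcal L.
$$

Now apply Assumption 2. ∎

**Lemma 1.2.** *Let $\varphi$ be linear, and let $\psi$ be a finite sum of positive parts of linear functions. If $\psi=0$ implies $\varphi=0$ on $\mathcal K$, then $\varphi\le c\psi$ on $\mathcal K$ for some $c$.*

*Proof.* Cut $\mathcal K$ into finitely many polyhedral cones on which $\psi$ is linear. Choose $c$ so that the inequality holds on their finitely many generators. ∎

**Lemma 1.3.** *If a nested architecture has some $h\in\mathcal K$ with $\mathcal L^+=0<\mathcal E$, then it has a pad.*

*Proof.* We have $\sum h(X_j)\le h(Z)\le\sum h(Z_j)\le\sum h(X_j)$. So the codes are independent and $h(Z_j)=h(X_j)$. Since $Z_{\le j}\preceq X_{\le j}$ and their ranks agree, $Z_{\le j}\equiv X_{\le j}$. In particular, $Z_j$ is independent of $X_{<j}$.

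Let $k\geq 0$ be least such that $Z_j\preceq X_j\vee X_{\le k}$ for all $j$. As $\mathcal E>0$, we have $k\ge1$. The set

$$
D=\{j:Z_j\not\preceq X_j\vee X_{<k}\}
$$

is nonempty. Each $j\in D$ satisfies $j>k$. It also satisfies $k\in\mathcal V_j$, since otherwise $X_k$ could be dropped.

Suppose a task violates (2), and take $t\in G\cap D$. For $j>k$ with $j\ne t$, put $U_j=Z_j$ if $j\in D\cap I$, and $U_j=X_j$ otherwise. Let $U$ be their union. Because (2) fails, every input of the task is below $X_{<k}\vee Z_t\vee U$.

Exchange gives $X_j\preceq U_j\vee X_{\le k}$. Thus $X$ is below $X_{\le k}\vee X_t\vee U$, and counting ranks shows that $U$ is independent of $X_{\le k}\vee X_t$. Dropping $U$ from the task gives $X_t\preceq X_{<k}\vee Z_t$. Exchange then gives $Z_t\preceq X_t\vee X_{<k}$, contradicting $t\in D$. So $(k,D)$ is a pad. ∎

If there is no pad, the three lemmas give (1). If there is a pad, Section 4.3 gives an entangled optimum.

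To find a pad with key $k$, start with $D=\{j\ne k:k\in\mathcal V_j\}$. While some task has $G\cap D\ne\emptyset$ and violates (2), remove $G$ from $D$. No member of any pad with key $k$ is ever removed, and the final set is a pad if it is nonempty. This takes polynomial time and proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We translate the machine into algebraic rules, the rules into rank constraints, and the constraints into an architecture.

### B.1 From a Machine to Rules

A *rule system* has finitely many generators, equations between words, and *covers* $f\lhd\{g_1,\dots,g_m\}$ between words. The empty word is $1$, and an equation may have the symbol $0$ on one side.

An *action* is a set with a distinguished element $o$ and, for each generator, a map $u\mapsto ug$ fixing $o$. Words act from left to right, and $0$ sends everything to $o$. The equations must hold, and each cover requires

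$$
ug_1=\dots=ug_m=o\quad\Longrightarrow\quad uf=o.
$$

For linear maps we take $o$ to be the zero vector. The *defect* of a cover is then the dimension of the image of $\bigcap_i\ker g_i$ under $f$.

**Lemma 2.1.** *From $M$ one can compute a rule system, with words of length at most three, such that:*

*(a) if $M$ rejects, every action has only the element $o$;*

*(b) if $M$ accepts, there is a nonzero finite-dimensional linear action over every field;*

*(c) otherwise, in arbitrarily large finite dimensions, there are linear maps satisfying every rule except one cover, which has defect $1$.*

*Proof.* We may assume that $M$ is deterministic and never leaves the left end of its one-way tape. Let $b$ be the blank, $q_0$ the initial state and $q_r$ the rejecting state. Let $\Sigma$ consist of the tape letters and the states.

Following Post (1947), write the moves as $qy\to y'q'$ and $xqy\to q'xy'$, where $x,y,y'$ are tape letters. A *configuration* is a word with exactly one state letter. At most one move applies to it. Its *end* is the last word of its run, if the run is finite.

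The congruence generated by the moves preserves length, being a configuration, and the end or its absence. A configuration is its own end if its state is halting or is its last letter. The run from $q_0b^\ell$ follows $M$ until one of these two events occurs.

Put $\lambda=2|\Sigma|$. The generators are $s_1,s_2,p,\alpha$ and $x^{[e]}$, for $x\in\Sigma$ and $1\le e\le\lambda$. The rules, for all values of the indices, are:

1. $x_1^{[e_1]}\cdots x_m^{[e_m]}=y_1^{[e_1]}\cdots y_m^{[e_m]}$ for each move $x_1\cdots x_m\to y_1\cdots y_m$.
2. $q_r^{[e]}=0$, and $q^{[e]}\alpha=0$ for every state $q$.
3. $s_iq_0^{[e]}p=s_iq_0^{[e]}$ and $pb^{[e]}p=pb^{[e]}$.
4. $1\lhd\{s_iq_0^{[e]}\}_{i,e}$.
5. $p\lhd\{p\alpha\}\cup\{pb^{[e]}\}_e$.

*Suppose $M$ rejects*, and some action has an element $u\ne o$. Rules 3 and 4 give $u_0=us_iq_0^{[e]}\ne o$ with $u_0p=u_0$.

Suppose $u_\ell\ne o$ is fixed by $p$ and is obtained by applying a superscripted copy of $q_0b^\ell$ to $us_i$. The end of $q_0b^\ell$ contains $q_r$ or finishes with a state letter. Rules 1 and 2 therefore give $u_\ell\alpha=o$. By rules 3 and 5, some $u_{\ell+1}=u_\ell b^{[e]}$ differs from $o$ and is fixed by $p$.

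So $u_\ell\ne o$ for every $\ell$. But for large $\ell$ the end contains $q_r$, which forces $u_\ell=o$. This proves (a).

*Suppose $M$ does not reject.* Fix $L\ge1$. If $M$ accepts, take $L$ so large that the end of $q_0b^{L-1}$ does not finish with a state letter.

Call a congruence class *dead* if one of its words contains $q_r$. Extensions of dead classes are dead. No class $[q_0b^\ell]$ is dead, because its end would contain $q_r$.

Take a vector space with basis $\langle x,\sigma\rangle$, where $x$ is a class of length $\ell\le L$ that is not dead and $\sigma\in\{1,\dots,\lambda\}^{L-\ell}$. Read $\langle x,\sigma\rangle$ as zero when $x$ is dead. The dimension $d$ satisfies

$$
\lambda^L\le d\le\sum_{\ell=0}^L|\Sigma|^\ell\lambda^{L-\ell}\le2\lambda^L. \tag{3}
$$

Define the maps as follows.

* The map $y^{[e]}$ sends $\langle x,e\sigma\rangle$ to $\langle xy,\sigma\rangle$ and kills the other basis vectors.
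* The maps $s_1,s_2$ are jointly injective, with values in the layer $\ell=0$. They exist by (3), since that layer has dimension $\lambda^L$.
* The map $p$ is the coordinate projection onto the span of all $\langle[q_0b^\ell],\sigma\rangle$.
* If $M$ accepts, $\alpha$ is the coordinate projection onto $v_*=\langle[q_0b^{L-1}],\emptyset\rangle$. Otherwise $\alpha=0$.

Rules 1 and 3 hold by construction, as does $q_r^{[e]}=0$. In the accepting case, no word in the class of $v_*$ finishes with a state letter, so $q^{[e]}\alpha=0$. Rule 4 holds because the $q_0^{[e]}$ are jointly injective on layer zero.

Finally, the common kernel of the $b^{[e]}$ on the image of $p$ is the line through $v_*$. Thus rule 5 has defect $0$ if $M$ accepts, and defect $1$ otherwise. Letting $L$ grow proves (c). ∎

### B.2 From Rules to Rank Constraints

The *symbols* are $0$ and the words of length at most three. The *products* are the following triples of symbols:

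* $(f,g,fg)$, whenever the concatenation has length at most three;
* $(1,g,g)$ and $(g,1,g)$, for every symbol $g$;
* $(f,1,k)$, for every equation $f=k$.

Let $\Pi$ consist of *points* $a_0,\dots,a_3$ and $g_{ij}$, for each symbol $g$ and distinct $i,j\in\{0,1,2,3\}$. The *bases* are the quadruple $(a_0,\dots,a_3)$ and those obtained by replacing one $a_j$ with some $g_{ij}$. The *dependencies* are, for distinct indices:

* **(C1)** $g_{ij}\preceq a_i\vee a_j$, $\quad a_j\preceq g_{ij}\vee a_i$, $\quad a_i\preceq1_{ij}\vee a_j$, $\quad 0_{ij}\preceq a_j$.
* **(C2)** $k_{il}\preceq f_{ij}\vee g_{jl}$, for every product $(f,g,k)$.
* **(C3)** $f_{12}\preceq a_2\vee(g_1)_{12}\vee\dots\vee(g_m)_{12}$, for every cover.

For a polymatroid $h$ on $\Pi$, define

$$
\delta(h)=\sum_{\text{dependencies }v\preceq S}h(v\mid S)+\sum_{\text{bases }\gamma}\Big(\sum_{v\in\gamma}h(v)-h(\gamma)\Big).
$$

It vanishes exactly when all dependencies hold and all bases are independent.

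The linear maps of Lemma 2.1 give a realization of the points. For $\xi\in(\mathbb F^d)^4$, put

$$
w_{a_i}(\xi)=\xi_i,\qquad w_{g_{ij}}(\xi)=\xi_j-\xi_ig. \tag{4}
$$

Each basis determines $\xi$, and (C1) holds. Condition (C2) holds because $(\xi_j-\xi_if)g+(\xi_l-\xi_jg)=\xi_l-\xi_ifg$. For $\xi$ uniform over $\mathbb F_2$, the conditional entropy in (C3) equals the defect of the cover.

For the converse we use the **Ahlswede–Körner lemma** (Makarychev et al., 2002; Kaced, 2013). Given $m$ i.i.d. copies of finite random variables $(x,y,z)$, there is a function $W$ of $(x^m,y^m)$ such that

$$
\begin{gathered}
H(W)\le mI(x,y;z)+o(m),\\
H(x^m\mid W)\le mH(x\mid z)+o(m),\qquad H(y^m\mid W)\le mH(y\mid z)+o(m).
\end{gathered}
$$

The next lemma is a known consequence.

**Lemma 2.2.** *Let $h$ be almost entropic. Suppose $x,y,z$ each have rank $2d$, each pair has rank $3d$, and together they have rank $4d$. Then $h$ has an almost entropic extension by an element $w$ of rank $d$ below all three.*

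*Proof.* Apply the cited lemma to distributions approximating $h$, normalize, and take a convergent subsequence. This gives $w$ with $h(w),h(x\mid w),h(y\mid w)\le d$. Since $2d\le h(x\vee w)=h(w)+h(x\mid w)$, we get $h(w)=d$ and $w\preceq x$. Likewise $w\preceq y$. Submodularity now gives

$$
h(z\vee w)\le h(x\vee z)+h(y\vee z)-h(x\vee y\vee z)=2d,
$$

so $w\preceq z$. ∎

**Lemma 2.3.** *If $M$ rejects, there is a constant $c$ such that $h(\Pi)\le c\,\delta(h)$ for all almost entropic $h$.*

*Proof.* The slice $h(\Pi)=1$ of the cone is compact. It therefore suffices to show that $\delta(h)=0$ implies $h=0$.

Independence of the bases and (C1) give $h(g_{ij})=h(a_j)$ and $h(a_i)\le h(a_j)$. So all points have the same rank $d$. Suppose $d>0$. We will build an action with at least two elements.

Apply Lemma 2.2 repeatedly, eventually treating every eligible triple of finite sets. We obtain a countable extension of $h$ in which every such triple has its element $w$. We identify equivalent elements.

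A *link from $i$ to $j$* is an element $x$ of rank $d$ with $x\vee a_i\equiv a_i\vee a_j$. Counting ranks shows that it is independent of $\bigvee_{k\ne j}a_k$. Each $g_{ij}$ is such a link.

Let $\mathcal U$ be the set of triples $u=(u_1,u_2,u_3)$ in which $u_j$ is a link from $0$ to $j$, and $u_l\preceq u_j\vee1_{jl}$ for $j\neq l$. It contains $o=(a_1,a_2,a_3)$ and $(1_{01},1_{02},1_{03})$. These differ, because $a_0\preceq1_{01}\vee a_1$ and $d>0$.

Below, $\{i,j,l\}=\{1,2,3\}$.

*Step 1: defining $(ug)_l$.* For $u\in\mathcal U$ and a symbol $g$, consider

$$
\Lambda_0=a_0\vee a_l,\qquad\Lambda_i=u_i\vee g_{il},\qquad\Lambda_j=u_j\vee g_{jl}.
$$

Each has rank $2d$. We have $\Lambda_0\vee\Lambda_i\equiv a_0\vee\Lambda_i\equiv a_0\vee a_i\vee a_l$, of rank $3d$, and similarly for $j$. The product $(1,g,g)$ gives

$$
\Lambda_i\vee\Lambda_j\preceq u_i\vee1_{ij}\vee g_{jl}.
$$

So this pair has rank at most $3d$. Adding $a_0$ raises its rank to $4d$, so the pair has rank exactly $3d$ and the triple has rank $4d$.

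Let $(ug)_l$ be an element of rank $d$ below all three. It is independent of $a_0$, since $\Lambda_i$ is. Hence it is a link from $0$ to $l$.

It is the *only* link from $0$ to $l$ below $\Lambda_i$. Indeed, by submodularity, any set below both $\Lambda_0$ and $\Lambda_i$ has rank at most $d$. Exchange also gives

$$
g_{il}\preceq u_i\vee(ug)_l. \tag{$*$}
$$

*Step 2: $ug\in\mathcal U$.* The product $(g,1,g)$ and $(*)$ give

$$
(ug)_l\preceq u_i\vee g_{ij}\vee1_{jl}\preceq u_i\vee(ug)_j\vee1_{jl}.
$$

Drop $u_i$, which is independent of $a_0\vee a_j\vee a_l$. This proves membership. Uniqueness in Step 1 also gives $u1=u$, $u0=o$ and $og=o$.

*Step 3: products.* For a product $(f,g,k)$, condition (C2) and two uses of $(*)$ give

$$
(uk)_l\preceq u_i\vee f_{ij}\vee g_{jl}\preceq u_i\vee(uf)_j\vee((uf)g)_l.
$$

Drop $u_i$ and then $(uf)_j$. The remaining two elements have equal rank, so $uk=(uf)g$. Thus words act by composition, and all equations hold.

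*Step 4: covers.* Suppose $ug_s=o$ for every $g_s$ in a cover of $f$. By $(*)$, each $(g_s)_{12}$ is below $u_1\vee a_2$. By (C3) so is $f_{12}$, and hence so is $(uf)_2$. Dropping $u_1$ gives $(uf)_2\equiv a_2$.

For $l\neq2$, both $(uf)_l$ and $a_l$ are then links below $a_2\vee1_{2l}$. Uniqueness gives $uf=o$.

So $\mathcal U$ is an action with at least two elements, contradicting Lemma 2.1(a). ∎

### B.3 From Rank Constraints to an Architecture

The architecture $\mathcal A(M)$ has one component $Y_v$ for each point $v$. It has four more, $K_{\gamma l},N_{\gamma l},B_{\gamma l},Q_{\gamma l}$, for each basis $\gamma$ and position $l\in\{0,1,2,3\}$. Write $v(\gamma,l)$ for the point in that position.

A hat denotes the code intended for a component. Omitted subscripts range over all values, and $K_{-\gamma}$ denotes all the $K$ components outside $K_\gamma$.

The first table gives the views. Its last column describes an entangled solution, in which $\xi=\sum_\gamma K_\gamma\in(\mathbb F^d)^4$.

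| Code | View | Entangled value |
|---|---|---|
| $\hat Y_v$ | $Y_v,\ K$ | $Y_v+w_v(\xi)$ |
| $\hat B_{\gamma l}$ | $B_{\gamma l},\ N_{\gamma l},\ K$ | $N_{\gamma l}+w_{v(\gamma,l)}(\xi)$ |
| $\hat Q_{\gamma l}$ | $Q_{\gamma l},\ B_{\gamma l}$ | $B_{\gamma l}$ |
| $\hat K_{\gamma l}$ | $K_{\gamma l},\ Q_{\gamma l}$ | $Q_{\gamma l}$ |
| $\hat N_{\gamma l}$ | $N_{\gamma l},\ K_{\gamma l}$ | $K_{\gamma l}$ |

Besides full reconstruction, the tasks are the following, for all $\gamma$ and $l$.

| Task | Target | Codes | Side inputs |
|---|---|---|---|
| T1, for each dependency $v\preceq S$ | $Y_v$ | $\hat Y_v,\hat Y_S$ | $Y_S$ |
| T2, with $v=v(\gamma,l)$ | $Y_v$ | $\hat Y_v,\hat B_{\gamma l}$ | $N_{\gamma l}$ |
| T3 | $K_\gamma,B_\gamma,Q_\gamma$ | $\hat K_\gamma,\hat B_\gamma,\hat Q_\gamma$ | $K_{-\gamma},N$ |
| T4 | $K_\gamma$ | $\hat K_\gamma,\hat Y$ | $K_{-\gamma},Y$ |
| T5 | $Q_{\gamma l}$ | $\hat Q_{\gamma l},\hat K_{\gamma l}$ | none |
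| T6 | $B_{\gamma l}$ | $\hat B_{\gamma l},\hat Q_{\gamma l}$ | none |
| T7 | $N_\gamma$ | $\hat N_\gamma,\hat B_\gamma$ | $K_{-\gamma}$ |

**Lemma 2.4.** *Theorem 2(b) and (c) hold with $T=d$. If $M$ accepts, the entangled codes solve all tasks over every field.*

*Proof.* Use the maps (4). From all the codes one reads $K,B,Q$, computes $\xi$, and recovers $N,Y$ by subtraction. The other tasks are solved as follows.

* In T2, $\hat B_{\gamma l}-N_{\gamma l}$ is the mask on $Y_v$.
* In T3, $\hat B_\gamma-N_\gamma$ gives the values of a basis. These determine $\xi$ and hence $K_\gamma$. The other targets are read directly.
* In T4, $\hat Y-Y$ determines $\xi$ and hence $K_\gamma$.
* In T5 and T6, the target is one of the inputs.
* In T7, $\hat N_\gamma$ and $K_{-\gamma}$ determine $\xi$, which unmasks $N_\gamma$.
* T1 is solved whenever $w_S$ determines $w_v$.

For fair bits, the loss in T1 is exactly $H(w_v\mid w_S)$. By Lemma 2.1, the total loss is $0$ if $M$ accepts and $1$ if it runs forever. Every $w_v(\xi)$ is uniform, so every code is uniform and independent of its own component. ∎

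For $h\in\mathcal K$, define a polymatroid on $\Pi$ by $h'(S)=h(\hat Y_S\mid Y)$.

**Lemma 2.5.** *If $\mathcal L^+(h)=0$, then $\delta(h')=0$. If also $h'(\Pi)=0$, then $\mathcal E(h)=0$.*

*Proof.* In T1 and T2, the inputs other than $\hat Y_v$ are below components different from $Y_v$. Exchange therefore gives

$$
\hat Y_v\preceq Y\vee\hat Y_S,\qquad\hat Y_{v(\gamma,l)}\preceq Y\vee N\vee\hat B_{\gamma l}.
$$

The first relation says that $h'$ satisfies every dependency.

By T3, the twelve codes $\hat K_\gamma,\hat B_\gamma,\hat Q_\gamma$, together with all components outside $K_\gamma,B_\gamma,Q_\gamma$, determine every component. Their ranks sum to at most the total rank of the components, so they are independent. In particular, the four $\hat B_{\gamma l}$ are independent given $Y\vee N$.

By the second relation, the four $\hat Y_{v(\gamma,l)}$ are also independent given $Y\vee N$. Conditioning on $N$ has no effect, since $\hat Y\preceq Y\vee K$ and $N$ is independent of $Y\vee K$. Thus every basis is independent in $h'$, and $\delta(h')=0$.

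Now suppose $h'(\Pi)=0$, so that $\hat Y\preceq Y$. We use one observation. Suppose a component is determined by its own code together with components outside that code's view. Dropping shows that the code alone determines it, and the bottleneck then makes the two equivalent.

Apply the observation five times, each time using the preceding conclusions:

1. T4 gives $\hat K_{\gamma l}\equiv K_{\gamma l}$.
2. T5 gives $\hat Q_{\gamma l}\equiv Q_{\gamma l}$.
3. T6 gives $\hat B_{\gamma l}\equiv B_{\gamma l}$.
4. T7 gives $\hat N_{\gamma l}\equiv N_{\gamma l}$.
5. T2 gives $\hat Y_v\equiv Y_v$, since every point belongs to a basis.

Hence $\mathcal E(h)=0$. ∎

To finish, suppose $M$ rejects. Lemmas 1.2 and 2.5 give constants such that, on $\mathcal K$,

$$
\delta(h')\le c_1\mathcal L^+(h),\qquad\mathcal E(h)\le c_2\big(\mathcal L^+(h)+h'(\Pi)\big).
$$

If $h$ is almost entropic, then so is $h'$. Lemma 2.3 therefore yields

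$$
\mathcal E(h)\le c_3\,\mathcal L^+(h). \tag{5}
$$

Lemma 1.1 turns this into (1), proving (a). Lemma 2.4 proves (b) and (c). The final assertion follows because the accepting and the rejecting machines are recursively inseparable. ∎
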